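\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\Real}{\operatorname{Re}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remm}{Remark}

\begin{document}

\title{The Exact Price of Unknown Noise Variances\\ in Spectral Line Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SPICE method was designed for sinusoids observed at irregular times in complex Gaussian noise, each sample having its own unknown variance. We determine how accurately this problem can be solved, for separated lines and $N$ random sampling times. Not knowing the variances multiplies the effective noise power by exactly $(\frac14+o(1))\ln N$ in the worst case. This factor governs both the smallest power at which a line can be located and the confidence radii of amplitudes and frequencies, compared with the Cram\'er--Rao bound for known variances. It is attained in polynomial time, for frequencies off the grid, by an explicit re-weighting method, and no estimator can improve the constant $\frac14$. In particular, polylogarithmically many noise-free samples at unknown positions suffice to recover a few lines to very high precision, whereas SPICE cannot recover them exactly from $o(\sqrt N)$ such samples.
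\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} accuracy with which sinusoids can be estimated in noise of known covariance is classical \cite{RB}. If the $n$-th sample has noise variance $\sigma_n$, it should receive the weight $1/\sigma_n$. Both the Cram\'er--Rao bound (CRB) and the noise floor of the periodogram are then proportional to $1/\sum_n\sigma_n^{-1}$. When the variances are unknown and unrelated to each other, there are as many nuisance parameters as samples, as in the problem of Neyman and Scott \cite{NS}, and none of the weights can be estimated consistently.

SPICE \cite{SBL} was proposed for precisely this model. Rojas, Katselis and Hjalmarsson \cite{RKH} showed that, by fitting the variances together with the line powers, it computes a complex LAD-Lasso. They inferred that it might be robust to heavy-tailed noise, noted that complex data change the nature of the estimator, and suggested re-weighting as a way to obtain consistent support recovery. Re-weighted and gridless versions of SPICE are developed in \cite{LIKES,WSPICE,YX}. However, the guarantees for sparse line spectral estimation in \cite{TBR,LT,FG} concern white noise or sparse outliers. They do not say how close to the known-variance accuracy one can get in the SPICE model.

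More is known about estimating a constant. For real samples, unknown variances can cost a power of $N$ \cite{CDKL,LY,CV}; see \cite{HSS} for an empirical Bayes treatment and \cite{CS} for real linear regression. The work closest to ours is that of Compton and Valiant \cite[Theorem~1.3]{CV}. They discovered that a common mean in the plane, which amounts to one complex sinusoid of known frequency, can be estimated at the known-variance rate (with the best sample omitted) up to a polylogarithmic factor.

In this paper we find the exact factor, constant included, for an unknown number of lines at unknown frequencies. Let $J$ be the information $\sum_n\sigma_n^{-1}$, after discounting polylogarithmically many of the best samples. We show that the problem behaves as if the variances were known and $1/J$ were replaced by
\[
\frac{\ln N}{4J}.
\]
A polynomial-time method achieves this for every variance profile, and a matching lower bound holds for all estimators. Both bounds come from the single function $\ln[(|z|^2+\rho)/(|z|^2+1)]$. Its logarithmic derivative gives the weights, and its square is a least favorable noise density.

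Several ingredients are borrowed. Pairing a density of small Fisher information with its own score is Huber's idea \cite{Huber}, and random variances are used for lower bounds in \cite{CDKL,LY}. Shrinking the scale of a non-convex loss is known as graduated non-convexity \cite{BZ}. The alternation of detection and refinement follows RELAX and Newtonized matching pursuit \cite{RELAX,NOMP}.

Section~\ref{sec:problem} gives the model and the method. Section~\ref{sec:analysis} derives the upper and lower bounds. Section~\ref{sec:example} compares the method with SPICE on an example, and Section~\ref{sec:conclusion} concludes. A concentration lemma is proved in the Appendix.

\emph{Notation:} We write $j=\sqrt{-1}$, $\bar z$ for the conjugate of $z$, $E\{\cdot\}$ for expectation, and $\sinc x=(\sin x)/x$. For functions on $[-1,1]$, $\ip{b}{h}:=\frac12\int_{-1}^1\bar b\,h\,dt$. The letters $C,c$ denote positive absolute constants that may change from line to line. Outside asymptotic statements, $O(x)$ is a quantity of modulus at most $Cx$.

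\section{Problem Formulation and Re-weighting Method}\label{sec:problem}
We observe the pairs $(t_n,y_n)$, $n=1,\dots,N$, where
\begin{equation}\label{eq:model}
y_n=\mu(t_n)+\epsilon_n,\qquad \mu(t)=\sum_k s_ke^{j\omega_kt}.
\end{equation}
As in the example of \cite{RKH}, the times are independent and uniformly distributed on an interval, which we take to be $[-1,1]$. The $\epsilon_n$ are circular complex Gaussian variables, independent of each other and of the times, with $E\{|\epsilon_n|^2\}=\sigma_n\ge0$. The variances are arbitrary and unknown. The amplitudes $s_k\in\mathbb C\setminus\{0\}$ and the frequencies $\omega_k\in[-W,W]$ are unknown, and so is the number of lines, which is at most $K$. We assume $W\ge2$ and $1\le K\le W$.

For one line and known variances, the CRBs for $s_1$ and $\omega_1$ are
\begin{equation}\label{eq:crb}
\frac1{J_0}\quad\text{and}\quad\frac{3}{2|s_1|^2J_0},\qquad J_0:=\sum_n\frac1{\sigma_n}.
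\end{equation}
A single noise-free sample makes $J_0$ infinite, although one cannot tell which sample it is. We therefore discount the very best samples. For $0<m<N$, let
\begin{equation}\label{eq:Jm}
H(u):=\sum_n\frac1{\sigma_n+u},\qquad u_*:=\inf\{u>0:uH(u)\ge m\},\qquad J_m:=\frac m{u_*}\in(0,\infty].
\end{equation}
The function $uH(u)$ is continuous and non-decreasing. Hence, if $u_*>0$, then $J_m=H(u_*)$, a sum in which no term exceeds a fraction $1/m$ of the total. If all variances are positive, then $J_0/(1+u_*/\min_n\sigma_n)\le H(u_*)\le J_0$, which gives
\begin{equation}\label{eq:JmJ0}
J_0-m\max_n\sigma_n^{-1}\le J_m\le J_0 .
\end{equation}
Thus $J_m\sim J_0$ whenever each sample carries a fraction $o(1/m)$ of the information.

The method takes an accuracy parameter $\theta$, a failure probability $\alpha\in(0,1)$, the level $m$, a maximal number $R$ of iterations, and an initial scale $u_0>0$. Throughout, $0<\theta\le\theta_0$, where $\theta_0$ is a sufficiently small absolute constant. Define $\rho>1$, $\Lambda$, $\ell$ and $\ell_0$ by
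\begin{equation}\label{eq:par}
\frac{\rho-1}{\ln\rho}=\frac{8N}{\theta^2m},\qquad \Lambda:=\ln\rho,\qquad
\ell:=\ln\frac{WR}{\alpha\theta^3},\qquad \ell_0:=\ln\frac{KR}{\alpha\theta^3}.
\end{equation}
Note that $\Lambda=\ln(N/m)+O(\ln(\Lambda/\theta))$. The upper bound uses the following assumptions.
\begin{itemize}
\item[(A1)] $|\omega_k-\omega_l|\ge\Delta:=\theta^{-2}\ln(2K)$ for $k\ne l$.
\item[(A2)] $\theta^{-7}K^2\ell\Lambda\le m<N$.
\item[(A3)] $u_0\ge u_*$ and $u_0\ge m\max_k|s_k|^2$.
\end{itemize}
Any crude overestimate serves as $u_0$, since doubling it costs one more iteration.

For $z\in\mathbb C$ put $q=|z|^2$, let primes denote derivatives in $q$, and define
\begin{equation}\label{eq:score}
U(q):=\ln\frac{q+\rho}{q+1},\qquad w:=-\frac{2U'}{U},\qquad \psi(z):=zw,\qquad \chi(z):=(qw)'.
\end{equation}
Let $b_{p,\omega}(t):=(jt)^pe^{j\omega t}$, $e_\omega:=b_{0,\omega}$ and $d_\omega:=b_{1,\omega}$. New lines are sought on the grid $\mathcal G:=\theta\mathbb Z\cap[-W,W]$ and are afterwards moved off it.

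The method keeps a list of pairs $(\hat s_k,\hat\omega_k)$, initially empty, and the signal $\hat\mu=\sum_k\hat s_ke_{\hat\omega_k}$. For $i=0,\dots,R-1$ it sets
\[
u:=2^{-i}u_0,\qquad \tau:=\sqrt{u\Lambda\ell/(\theta m)},
\]
and performs four steps.
\begin{enumerate}
\item \emph{Re-weight.} With $r_n:=(y_n-\hat\mu(t_n))/\sqrt u$, define for the whole iteration
\[
Y(b):=\sqrt u\;\frac{\sum_n\bar b(t_n)\psi(r_n)}{\sum_n\chi(r_n)},\qquad \hat M:=\sum_n\frac1{(1+|r_n|^2)^2}.
\]
\item \emph{Refine.} Replace each listed pair $(\hat s,\hat\omega)$ by
$\big(\hat s+Y(e_{\hat\omega}),\ \hat\omega+3\Real[Y(d_{\hat\omega})/\hat s]\big)$.
\item \emph{Detect.} Let $T:=\tau/\theta$ if $\hat M>\theta m/2$, and $T:=(1+\sqrt\theta)[u\Lambda\ell/(4\hat M)]^{1/2}$ otherwise. Call $\omega\in\mathcal G$ eligible if its distance from every listed frequency is at least $\Delta/2$. While some eligible $\omega$ has $|Y(e_\omega)|>T$, take one that maximizes $|Y(e_\omega)|$ and add $(Y(e_\omega),\omega)$ to the list.
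\item \emph{Stop} if $\hat M\le\theta m/2$.
\end{enumerate}
The output is the final list. A division by zero counts as a failure. The main cost of an iteration is one weighted periodogram on $\mathcal G$, which takes $O(NW/\theta)$ operations.

\section{Analysis of the Method}\label{sec:analysis}
We first study the function $\psi$. We then derive the upper bound and the lower bound, in that order.

\subsection{The score function}
Introduce the following non-negative functions of $z$:
\[
A:=\frac4{U(q)(q+1)^2},\qquad B:=\frac{4\rho}{U(q)(q+\rho)^2},\qquad g:=|\psi|^2+A+B .
\]
From \eqref{eq:score}, $2\chi-qw^2=-4(qU')'/U$, and $(qU')'=\rho/(q+\rho)^2-1/(q+1)^2$. This gives the identity behind both bounds:
\begin{equation}\label{eq:key}
2\chi-|\psi|^2=A-B,\qquad\text{and hence}\qquad g=2\chi+2B,\quad|\chi|\le g.
\end{equation}

\begin{lem}\label{lem:score}
Let $\rho\ge2$, $\Lambda=\ln\rho$ and $|a|,|a'|\le1$.
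\begin{itemize}
\item[(i)] $A\ge4/[\Lambda(1+q)^2]$, $B\le4/(\rho-1)$, $|\psi|\le1$ and $g\le13$.
\item[(ii)] $g(z+a)\le Cg(z)$, $|\chi(z+a)-\chi(z)|\le C|a|g(z)$, and $|\psi(z+a)-\psi(z+a')|\le C|a-a'|\sqrt{g(z)}$.
\item[(iii)] If $z$ is random with a rotation invariant law, then $E\{\psi(z+a)\}=aE\{\chi(z)\}+O(|a|^2E\{g(z)\})$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Since $U(q)=\int_1^\rho(q+x)^{-1}dx$, we have
\[
\frac{\rho-1}{q+\rho}\le U\le\Lambda,\qquad 0<-U'\le\frac{\min(1,U)}{q+1},\qquad 0<U''\le\frac{-2U'}{q+1}.
\]
These give $w\le2/(q+1)$, $A\le8$, and all of (i).

They also give $|w'|\le2w/(q+1)$ and $w^2\le A$, so that $(q+1)w^2\le g$. Therefore $|(qw^2)'|\le5g/(q+1)$, $|A'|\le3A/(q+1)$ and $|B'|\le3B/(q+1)$. As $2|z|\le q+1$, the gradients of $g$ and $\chi$ with respect to $z$ have norm at most $8g$. The differential of $\psi$ has norm at most $w+2q|w'|\le5\sqrt g$. Integration along segments proves (ii).

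For (iii), the function $G(a):=E\{\psi(z+a)\}$ commutes with rotations, so $G(a)/a$ depends only on $|a|$. By Green's formula, $G(a)/a$ is then the average of the Wirtinger derivative $\partial G/\partial\xi$ over the disk $|\xi|\le|a|$. Since $\partial\psi/\partial z=\chi$, this derivative equals $E\{\chi(z+\xi)\}$, and (ii) applies.
\end{IEEEproof}

For a scale $u>0$, let $z_n:=\epsilon_n/\sqrt u$ and
\[
M(u):=\sum_nE\{(1+|z_n|^2)^{-2}\},\quad \kappa:=\sum_nE\{\chi(z_n)\},\quad V:=\sum_nE\{|\psi(z_n)|^2\},\quad v_u:=\frac{u\Lambda}{4M(u)}.
\]
Using $(1+q)^{-2}=\int_0^\infty xe^{-x(1+q)}dx$ and the exponential law of $|\epsilon_n|^2$, we obtain $M(u)/u=\int_0^\infty e^{-x}H(u/x)\,dx$. The function $x\mapsto H(u/x)$ is increasing and concave. Consequently,
\begin{equation}\label{eq:M}
M(u/2)\ge M(u)/2,\qquad e^{-x}H(u/x)\le M(u)/u\le H(u)\quad\text{for all }x>0 .
\end{equation}

Call $u$ \emph{admissible} if $M(u)\ge\theta m/8$. In that case $N/(\rho-1)\le\theta M(u)/\Lambda$ by \eqref{eq:par}. Summing the expectation of \eqref{eq:key} over the samples and using Lemma~\ref{lem:score}(i) yields
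\[
2\kappa-V\ge4(1-\theta)M(u)/\Lambda .
\]
Since $\kappa^2\ge V(2\kappa-V)$, it follows, whatever the variances are, that
\begin{equation}\label{eq:info}
\frac{uV}{\kappa^2}\le\frac{v_u}{1-\theta},\qquad \kappa\ge\frac{M(u)}\Lambda,\qquad V\le\sum_nE\{g(z_n)\}\le3\kappa .
\end{equation}
The first inequality bounds the variance of
\[
Z(b):=\frac{\sqrt u}\kappa\sum_n\bar b(t_n)\psi(z_n),
\]
which is the noise term of the re-weighted periodogram.

\subsection{Upper bound}
Let $\mathcal B:=\{b_{p,\omega}:p=0,1,2,\ |\omega|\le W+1\}$, and let $\mathcal C$ be its closed absolutely convex hull in the supremum norm. The next lemma, proved in the Appendix, shows that Step~1 returns the spectrum of the current error plus the noise $Z$. It is uniform in $\hat\mu$, so the same data can be used in every iteration.

\begin{lem}\label{lem:step}
Assume (A2), and let $u$ be admissible. With probability at least $1-\alpha/R$, the following hold.
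\begin{itemize}
\item[(i)] $|Z(b)|\le C\tau$ for all $b\in\mathcal B$.
\item[(ii)] $|Z(e_\omega)|\le(1+C\theta)\sqrt{v_u\ell}$ for all $\omega\in\mathcal G$. For every true line, $|Z(e_{\omega_k})|$ and $\sqrt3\,|Z(d_{\omega_k})|$ are at most $(1+C\theta)\sqrt{v_u\ell_0}$.
\item[(iii)] For every $\hat\mu$ such that $h:=\mu-\hat\mu\in(2K\tau/\theta)\,\mathcal C$, we have $\hat M=(1+O(\theta^2))M(u)$ and
\[
\sup_{b\in\mathcal B}|Y(b)-\ip bh-Z(b)|\le C\theta^2\Big(\tau+\sup_{b\in\mathcal B}|\ip bh|\Big).
\]
\end{itemize}
\end{lem}

Assume (A1)--(A3). From now on we work on the event, of probability at least $1-\alpha$, that these conclusions hold at every admissible scale $2^{-i}u_0$ with $i<R$. Since $\partial b_{p,\omega}/\partial\omega=b_{p+1,\omega}$, part (i) shows that $Z(e_\omega)$ and $Z(d_\omega)$ are $C\tau$-Lipschitz in $\omega$.

\emph{The invariant.} Suppose that the listed pairs are matched with distinct true lines. For a listed line put
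\[
h_k:=s_ke_{\omega_k}-\hat s_ke_{\hat\omega_k},\qquad D_k:=|\hat s_k-s_k|+|s_k||\hat\omega_k-\omega_k|.
\]
For an unlisted line put $h_k:=s_ke_{\omega_k}$ and $D_k:=|s_k|$. We show by induction that, at the start of each iteration, $u$ is admissible and there is a matching for which
\begin{equation}\label{eq:inv}
\begin{cases}
|s_k|\ge\tau/\theta\ \text{ and }\ D_k\le\theta^{-2/3}\tau,&\text{if line $k$ is listed},\\
D_k\le2\tau/\theta,&\text{otherwise}.
\end{cases}
\end{equation}
For $i=0$, (A3) gives \eqref{eq:inv}, and \eqref{eq:M} with $x=1$ gives $M(u_0)\ge m/e$. Suppose that the claim holds at the start of some iteration. Below, $h_k$ keeps its value from that moment.

A listed line has $|\hat\omega_k-\omega_k|\le\theta^{1/3}$ and $h_k=(s_k-\hat s_k)e_{\hat\omega_k}+s_k\int_{\hat\omega_k}^{\omega_k}d_\nu\,d\nu$. Thus $h_k\in D_k\mathcal C$ for every line, and $h=\sum_kh_k\in(2K\tau/\theta)\mathcal C$. Integration by parts gives $|\ip{b_{p,\omega}}{b_{p',\nu}}|\le C/(1+|\omega-\nu|)$ for $p,p'\le2$, so
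\begin{equation}\label{eq:leak}
|\ip{b_{p,\omega}}{h_k}|\le\frac{C\tau/\theta}{1+|\omega-\omega_k|}.
\end{equation}
By (A1), the sum of these bounds over all lines except the one nearest to $\omega$ is at most $C\tau\ln(2K)/(\theta\Delta)=C\theta\tau$. Lemma~\ref{lem:step}(iii) therefore gives, on $\mathcal B$,
\begin{equation}\label{eq:local}
Y(b_{p,\omega})=\ip{b_{p,\omega}}{h_k}+Z(b_{p,\omega})+O(\theta\tau),
\end{equation}
where $\omega_k$ is the true frequency nearest to $\omega$. If there are no lines, the first term is absent.

\emph{The scale.} If the method does not stop, then $M(u)\ge\theta m/4$, and $u/2$ is admissible by \eqref{eq:M}. If it stops, then $\theta m/8\le M(u)\le2\theta m/3$. In this case \eqref{eq:M} with $x=\theta$ gives $(u/\theta)H(u/\theta)<m$, so $u/\theta\le u_*$, and then $M(u)/u\ge e^{-\theta}H(u_*)$. Hence, in a stopping iteration,
\begin{equation}\label{eq:stop}
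v_u\le e^\theta\frac{\Lambda}{4J_m},\qquad \tfrac38\tau^2\le v_u\ell\le2\tau^2,\qquad T=(1+\sqrt\theta+O(\theta))\sqrt{v_u\ell}.
\end{equation}
In both cases, Lemma~\ref{lem:step}(i)--(ii) shows that
\begin{equation}\label{eq:margin}
T\ge\max_{\omega\in\mathcal G}|Z(e_\omega)|+c\sqrt\theta\,\tau .
\end{equation}

\emph{Refinement.} For a listed line, let $\delta:=\omega_k-\hat\omega_k$. Then
\[
\ip{e_{\hat\omega_k}}{h_k}=s_k\sinc\delta-\hat s_k,\qquad \ip{d_{\hat\omega_k}}{h_k}=s_k\big(\delta/3+O(|\delta|^3)\big).
\]
Moreover, $|\delta|\le D_k/|s_k|$ and $s_k/\hat s_k=1+O(D_k/|s_k|)$. By \eqref{eq:inv} and \eqref{eq:local}, the updated pair $(\hat s_k^+,\hat\omega_k^+)$ satisfies
\begin{equation}\label{eq:newton}
\begin{aligned}
\hat s_k^+-s_k&=Z(e_{\hat\omega_k})+O\big(\theta\tau+\theta^{-4/3}\tau^2/|s_k|\big),\\
|s_k|(\hat\omega_k^+-\omega_k)&=3\Real\big[Z(d_{\hat\omega_k})|s_k|/s_k\big]+O\big(\theta\tau+\theta^{-4/3}\tau^2/|s_k|\big).
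\end{aligned}
\end{equation}
As $|s_k|\ge\tau/\theta$, the new value of $D_k$ is at most $C\theta^{-1/3}\tau\le\theta^{-2/3}\tau/\sqrt2$. This is what \eqref{eq:inv} requires in the next iteration, where $\tau$ is replaced by $\tau/\sqrt2$.

\emph{Detection.} We check that each addition preserves a matching with frequency errors at most $1/\theta\le\Delta/4$. As long as such a matching exists, the grid point $\omega'$ nearest to an unlisted frequency $\omega_k$ is eligible, and \eqref{eq:local} gives
\begin{equation}\label{eq:peak}
|Y(e_{\omega'})|\ge|s_k|-|Z(e_{\omega_k})|-C\theta\tau .
\end{equation}
Let $\omega$ be the next frequency added, $\omega_k$ the nearest true one, and $\delta:=\omega_k-\omega$. By \eqref{eq:local} and \eqref{eq:margin},
\[
S:=|\ip{e_\omega}{h_k}|\ge T-|Z(e_\omega)|-C\theta\tau\ge c\sqrt\theta\,\tau .
\]
In particular, nothing is added if there are no lines. If line $k$ were already on the list, we would have $|\delta|\ge\Delta/4$, and \eqref{eq:leak} would give $S\le C\theta\tau$, a contradiction. So line $k$ is new, and $S=|s_k||\sinc\delta|$. The maximality of $|Y(e_\omega)|$ and \eqref{eq:peak} give $|s_k|\le S+C\tau$, that is,
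\begin{equation}\label{eq:sinc}
1/|\sinc\delta|\le1+C\tau/S .
\end{equation}
Hence $|\delta|\le C/\sqrt\theta\le1/\theta$, and the matching is preserved. By \eqref{eq:peak}, every line that is still unlisted after Step~3 satisfies
\begin{equation}\label{eq:missed}
|s_k|\le T+|Z(e_{\omega_k})|+C\theta\tau .
\end{equation}

Suppose that the method does not stop, so that $T=\tau/\theta$. A new line then has $|s_k|\ge S\ge\tau/\theta-C\tau\ge\tau/(\sqrt2\theta)$, and \eqref{eq:sinc} gives $|\delta|\le C\sqrt\theta$. Since $|s_k|\le2\tau/\theta$, its new error is $D_k\le C\tau/\sqrt\theta\le\theta^{-2/3}\tau/\sqrt2$. An unlisted line has $|s_k|\le\sqrt2\,\tau/\theta$ by \eqref{eq:missed}. This completes the induction.

\emph{The output.} Define
\begin{equation}\label{eq:v}
v:=\max\Big\{\frac{\Lambda}{4J_m},\ 2^{-R}u_0\Big\}.
\end{equation}
If Step~4 never stops the method, then \eqref{eq:inv} holds at the scale $2^{-R}u_0$, and (A2) gives $D_k\le\sqrt v$ for every line. Otherwise, \eqref{eq:stop}, \eqref{eq:missed} and Lemma~\ref{lem:step}(ii) show that each unreported line has $|s_k|<(1+2\sqrt\theta)\sqrt{v\ell}+\sqrt{v\ell_0}$.

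In the latter case, consider a line with $|s_k|\ge\theta^{-3}\sqrt{v\ell}\ge c\theta^{-3}\tau$. By \eqref{eq:inv} it was listed at the start of the last iteration, with $|\hat\omega_k-\omega_k|\le\theta$. The remainders in \eqref{eq:newton} are then $O(\theta\tau)=O(\theta\sqrt{v\ell})$, and replacing $\hat\omega_k$ by $\omega_k$ inside $Z$ costs the same amount. Lemma~\ref{lem:step}(ii) bounds what is left. We have proved the following.

\begin{thm}\label{thm:upper}
Assume (A1)--(A3), and define $v$ by \eqref{eq:v}. For arbitrary variances $\sigma_1,\dots,\sigma_N\ge0$, the following hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] The reported lines correspond to distinct true lines, with frequency errors at most $1/\theta$.
\item[(b)] Every line with $|s_k|\ge(1+2\sqrt\theta)\sqrt{v\ell}+\sqrt{v\ell_0}$ is reported.
\item[(c)] Every line with $|s_k|\ge\theta^{-3}\sqrt{v\ell}$ satisfies
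\[
\max\Big\{|\hat s_k-s_k|,\ \frac{|s_k||\hat\omega_k-\omega_k|}{\sqrt3}\Big\}\le\sqrt{v\ell_0}+C\theta\sqrt{v\ell}.
\]
\end{itemize}
\end{thm}

\subsection{Lower bound}
We now show that the factor $\Lambda/4$ is unavoidable, even for a single line. Let $N\to\infty$, and let $m$, $J>0$ and $\lambda$ depend on $N$ in such a way that
\begin{equation}\label{eq:regime}
L:=\ln(N/m)\to\infty,\qquad\lambda\to\infty,\qquad\lambda L=o(m).
\end{equation}
Fix $\eta\in(0,1)$, write $\bm\sigma=(\sigma_1,\dots,\sigma_N)$, and put
\[
\mathcal S:=\{\bm\sigma:J_m\ge J\},\qquad \bar v:=\frac L{4J},\qquad a_N:=\sqrt{(1-\eta)\bar v\lambda}.
\]
By rescaling the data we may assume that $J=m$. Then $a_N\to0$, and $H(1)\ge m$ implies $\bm\sigma\in\mathcal S$.

\emph{The least favorable variances.} We use the functions \eqref{eq:score} with a new value of $\rho$, and again write $\Lambda=\ln\rho$. Let $\Gamma:=\int_0^\infty U^2dq$. The bounds $(\rho-1)/(q+\rho)\le U\le\ln(1+\rho/q)$ give $c\rho\le\Gamma\le C\rho$ for $\rho\ge2$. By continuity, for large $N$ we can choose $\rho\ge N/m$ such that
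\begin{equation}\label{eq:rho}
N(\Lambda-1)^2/\Gamma=(1+L^{-1/2})\,m .
\end{equation}
This choice forces $\Lambda\sim L$.

The function $U(q)=\int_0^\infty e^{-xq}(e^{-x}-e^{-x\rho})\,dx/x$ is the Laplace transform of a non-negative function. So is $U^2$, by convolution. Hence $U^2/\Gamma=\int_0^\infty xe^{-xq}f(x)\,dx$ for a probability density $f$. Draw the $1/\sigma_n$ independently from $f$. The $\epsilon_n$ are then independent and rotation invariant, and $|\epsilon_n|^2$ has the density $U^2/\Gamma$.

By \eqref{eq:M}, Jensen's inequality and $U\ge\Lambda-\ln(1+q)$,
\[
E\{H(1)\}\ge\frac N\Gamma\int_0^\infty\frac{U^2\,dq}{(1+q)^2}\ge\frac N\Gamma\Big(\int_0^\infty\frac{U\,dq}{(1+q)^2}\Big)^2\ge\frac{N(\Lambda-1)^2}\Gamma .
\]
The terms of $H(1)$ are independent and lie in $[0,1]$. Chernoff's bound and \eqref{eq:rho} therefore give
\begin{equation}\label{eq:inS}
\Pr(\bm\sigma\notin\mathcal S)\le e^{-m/(4L)}=o(e^{-\lambda}).
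\end{equation}

\emph{The information.} Since $(U^2)'=-wU^2$, integration by parts gives $E\{\chi(\epsilon_1)\}=E\{|\psi(\epsilon_1)|^2\}$. By \eqref{eq:key}, this non-negative number equals $E\{A(\epsilon_1)\}-E\{B(\epsilon_1)\}$. Also, $E\{A(\epsilon_1)\}=(4/\Gamma)\int_0^\infty U(1+q)^{-2}dq\le4\Lambda/\Gamma$. With \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:fisher}
NE\{\chi(\epsilon_1)\}\le(1+o(1))/\bar v,\qquad NE\{g(\epsilon_1)\}\le C/\bar v .
\end{equation}

\emph{Change of measure.} Let $P_\mu$ be the law of the data for the signal $\mu$, averaged over the variances. Consider two signals whose difference $h=\mu-\mu'$ satisfies $\ip hh\le a_N^2$ and $\sup|h|\le\sqrt3a_N$. Under $P_\mu$,
\[
\ln\frac{dP_\mu}{dP_{\mu'}}=\sum_n2\ln\frac{U(|\epsilon_n|^2)}{U(|\epsilon_n+h(t_n)|^2)}
=\sum_n\int_0^12\Real\big[\bar h(t_n)\,\psi(\epsilon_n+xh(t_n))\big]dx .
\]
By Lemma~\ref{lem:score}(iii) and \eqref{eq:fisher}, the mean of this sum is at most $(1+o(1))a_N^2/\bar v=(1-\eta+o(1))\lambda$. By $|\psi|^2\le g$ and Lemma~\ref{lem:score}(ii), its variance is at most $C\lambda$. Chebyshev's inequality shows that it exceeds $(1-\eta/2)\lambda$ with probability $o(1)$. Thus, uniformly over such pairs of signals and over all events $\mathcal E$,
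\begin{equation}\label{eq:change}
P_{\mu'}(\mathcal E)\ge e^{-(1-\eta/2)\lambda}\big(P_\mu(\mathcal E)-o(1)\big).
\end{equation}

We apply \eqref{eq:change} three times. First, let $\mu=s_0e_{\omega_0}$, and let $\hat s$ be any estimator. One of the events $\{\Real\hat s\le\Real s_0\}$ and $\{\Real\hat s\ge\Real s_0\}$ has $P_\mu$-probability at least $1/2$. For one of the amplitudes $s_0\pm a_N$, an error of at least $a_N$ therefore has probability at least $\frac13e^{-(1-\eta/2)\lambda}$.

Second, the same argument applies to the frequencies $\omega_0\pm\sqrt3a_N/|s_0|$, for which $|h(t)|\le\sqrt3a_N|t|$.

Third, suppose that the amplitude has modulus at most $a_N$ and that an estimator must select the frequency among at least $e^\lambda$ candidates. When no signal is present, some candidate is selected with probability at most $e^{-\lambda}$. By \eqref{eq:change} with $\mu'=0$, that candidate is selected with probability $o(1)$ when it is the true one.

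By \eqref{eq:inS}, each of these conclusions about averages yields one about a fixed $\bm\sigma\in\mathcal S$. This proves our second theorem.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime}, fix $\eta\in(0,1)$, and let $a_N^2=(1-\eta)\lambda\ln(N/m)/(4J)$. Let \eqref{eq:model} contain a single line $(s,\omega)$. For all estimators, even those that know $m$ and $J$, and all $s_0\ne0$ and $\omega_0$, the following hold for large $N$.
\begin{itemize}
\item[(a)] For $\omega=\omega_0$, some $s\in\{s_0\pm a_N\}$ and some variances with $J_m\ge J$, we have $\Pr(|\hat s-s|\ge a_N)>e^{-\lambda}$.
\item[(b)] For $s=s_0$, some $\omega\in\{\omega_0\pm\sqrt3a_N/|s_0|\}$ and some variances with $J_m\ge J$, we have $\Pr(|s||\hat\omega-\omega|/\sqrt3\ge a_N)>e^{-\lambda}$.
\item[(c)] Let $s$ be known, with $|s|\le a_N$, and let $\omega$ belong to a given set of at least $e^\lambda$ candidates. For some candidate and some variances with $J_m\ge J$, the probability of selecting $\omega$ correctly is $o(1)$.
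\end{itemize}
\end{thm}

\subsection{The exact price}
To compare the two theorems, fix $\beta,\gamma>0$, let $N\to\infty$, and take
\begin{equation}\label{eq:asym}
W=N^\beta,\quad K\le(\ln N)^\gamma,\quad\theta=\frac1{\ln N},\quad m=K^2(\ln N)^{10},\quad R=\lceil(\ln N)^2\rceil,\quad u_0\le\frac{N^\gamma}J .
\end{equation}
If $\ln(1/\alpha)=O(\ln N)$, then (A2) holds for large $N$, $\theta\sqrt\ell\to0$, and $\ell_0=\ln(1/\alpha)+O(\ln\ln N)$. For $J_m\ge J$, \eqref{eq:par} and \eqref{eq:v} give $v\le(1+o(1))\ln N/(4J)$. We apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$ and candidates spaced $3\ln N$ apart, to obtain the following.

\begin{cor}\label{cor}
Assume \eqref{eq:asym}, (A1) and (A3). Fix $\eta\in(0,1)$ and put
\[
v_0:=\frac{\ln N}{4J}.
\]
For large $N$ the following hold, where each guarantee is understood uniformly over the signals considered and all variances with $J_m\ge J$.
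\begin{itemize}
\item[(a)] With $\alpha=1/\ln N$ and with probability tending to one, the method reports no spurious line and locates every line with $|s_k|^2\ge(1+\eta)v_0\ln W$ to within $\ln N$. No estimator locates a single line with $|s|^2\le(1-\eta)v_0\ln W$ to that accuracy with probability bounded away from zero.
\item[(b)] Let $\alpha=e^{-\lambda}$, where $\lambda/\ln\ln N\to\infty$ and $\lambda=O(\ln N)$. With probability at least $1-\alpha$, every line with $|s_k|^2\ge v_0(\ln N)^8$ satisfies
\[
|\hat s_k-s_k|^2\le(1+\eta)\,v_0\lambda,\qquad|\hat\omega_k-\omega_k|^2\le(1+\eta)\,\frac{3v_0\lambda}{|s_k|^2}.
\]
No estimator achieves either bound with $1-\eta$ in place of $1+\eta$.
\end{itemize}
\end{cor}

\begin{remm}
Gaussian errors with the variances \eqref{eq:crb} have the squared confidence radii $\lambda/J_0$ and $(3+o(1))\lambda/(|s_1|^2J_0)$ at level $e^{-\lambda}$. Likewise, the optimally weighted periodogram has noise variance $1/J_0$, which leads to the threshold $\ln W/J_0$. These are the formulas of Corollary~\ref{cor} with $1/J_0$ in place of $v_0$. On the class $J_m\ge J$ we have $1/J_0\le1/J$, and equal variances attain $(1-m/N)/J$. The worst-case price of unknown variances is therefore $(\frac14+o(1))\ln N$. The method does not use $J$, so by \eqref{eq:JmJ0} it is also within this factor of the CRB of each individual profile in which every sample carries a fraction $o(1/m)$ of $J_0$.
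\end{remm}

\begin{remm}
It is essential that the data are complex. The function $U(|z|^2)/\Lambda$ is a smoothed equilibrium potential of the annulus $1<|z|^2<\rho$, and the factor $1/\Lambda$ in the information reflects the capacity of that annulus. For real data, a constant observed through $N^{1/4}$ samples of variance at most one, hidden among $N$ samples, has a minimax error of order one up to logarithms \cite{LY,CV}. With known variances the error is $O(N^{-1/8})$.
\end{remm}

\begin{remm}
Theorem~\ref{thm:upper} can be applied conditionally on random variances that are independent of the sampling times. It thus covers compound Gaussian noise with an unknown mixing law, including complex Student and Cauchy noise, without any moment assumption. For the present method, this establishes robustness of the kind that \cite{RKH} suggested for SPICE.
\end{remm}

\begin{remm}
For one line of known frequency, the results above determine the polylogarithmic factor of \cite{CV} exactly, relative to $J_m$. The benchmark in \cite{CV} omits only the best sample. Their bound is therefore not implied by ours when fewer than $m$ samples dominate the information.
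\end{remm}

\section{An Analytical Example}\label{sec:example}
Suppose that $n_0$ samples, at unknown positions, are free of noise, and that the others have arbitrary positive variances. Let there be at least one line, and let the true frequencies belong to the grid $\{\nu_k\}$ used by SPICE. After undoing the normalization of all columns in the $\ell_1$ problem of \cite[Section~III-A]{RKH}, SPICE with different variances corresponds to
\begin{equation}\label{eq:spice}
\min_{\bm x}\ \sum_n\Big|y_n-\sum_kx_ke^{j\nu_kt_n}\Big|+\sqrt N\sum_k|x_k| .
\end{equation}
If the true amplitudes solve \eqref{eq:spice}, the optimality condition for the first line gives
\[
\Big|\frac1{\sqrt N}\sum_{n:\,\sigma_n>0}e^{-j\omega_1t_n}\frac{\epsilon_n}{|\epsilon_n|}-\frac{s_1}{|s_1|}\Big|\le\frac{n_0}{\sqrt N}.
\]
The summands are independent and uniform on the unit circle. If $n_0=o(\sqrt N)$, the normalized sum converges in law to a standard complex Gaussian variable, which gives no mass to the unit circle. The probability that \eqref{eq:spice} returns the true amplitudes thus tends to zero.

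On the other hand, $n_0\ge m$ implies $J_m=\infty$, so Theorem~\ref{thm:upper} holds with $v=2^{-R}u_0$. For fixed $\theta$, it is enough that $n_0$ be a sufficiently large multiple of $K^2\ln(WR/\alpha)\ln N$. The errors after $R$ iterations are then $O(2^{-R/2}\sqrt{u_0\ell})$, however large the remaining variances are. The method is never told which samples are free of noise.

\section{Conclusion}\label{sec:conclusion}
In the noise model for which SPICE was designed, unknown variances cost a factor $\frac14\ln N$ in effective noise power, both for locating lines and for estimating their parameters. A re-weighted periodogram with a decreasing scale attains this limit in polynomial time.

The result is asymptotic and concerns the worst case over variance profiles. We have not optimized the powers of $\theta$ or studied the method numerically. It remains open whether the factor $K^2$ in (A2) can be reduced to $K$, and how the result extends to closely spaced lines or to variances that depend on the sampling times.

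\appendix[Proof of Lemma~\ref{lem:step}]
We use three standard inequalities. Below, the $\xi$'s are independent random signs.
\begin{itemize}
\item \emph{Bernstein} \cite[Section~2.8]{BLM}. A sum of independent centered real variables, bounded by $B_0$ and of total variance at most $S_0$, exceeds $\sqrt{2S_0x}+B_0x/3$ with probability at most $e^{-x}$.
\item \emph{Talagrand}, in the form of \cite{Massart}. Let $X$ be the supremum of $|\sum_nf_n(X_n)|$ over a separable family of such sums, where the $X_n$ are independent. Then $X\le C(E\{X\}+\sqrt{S_0x}+B_0x)$ with probability at least $1-e^{-x}$.
\item \emph{Vector contraction} \cite{Maurer}. If real functions $F_n$ and vector functions $\bm\phi_n$ satisfy $|F_n(x)-F_n(x')|\le\|\bm\phi_n(x)-\bm\phi_n(x')\|_2$, then $E\{\sup_x\sum_n\xi_nF_n(x)\}\le\sqrt2\,E\{\sup_x\sum_{n,i}\xi_{n,i}\phi_{n,i}(x)\}$.
\end{itemize}
By scaling we may take $u=1$. Put $r:=2K\tau/\theta$. Assumption (A2), admissibility and \eqref{eq:info} give
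\begin{equation}\label{eq:small}
\tau\le\theta^3/K,\qquad r\le2\theta^2,\qquad\sqrt{\ell/\kappa}\le3\tau,\qquad1/\kappa\le4v_u,\qquad M(1)\ge\theta^{-6}\ell/8 .
\end{equation}
For fixed times and fixed numbers $a_n$,
\begin{equation}\label{eq:rad}
E\Big\{\sup_{b\in\mathcal C}\Big|\sum_n\xi_na_nb(t_n)\Big|\Big\}\le C\Big(\ell\sum_n|a_n|^2\Big)^{1/2}.
\end{equation}
To see this, note that the supremum may be restricted to $\mathcal B$. Write $\omega=l+\delta$, with $l$ an integer and $|\delta|\le1$, so that $b_{p,\omega}=\sum_{i\ge0}\delta^ib_{p+i,l}/i!$. For each $i$, the expected maximum over the $O(W)$ pairs $(p,l)$ is bounded by the right side of \eqref{eq:rad}, by the maximal inequality for sub-Gaussian variables. Summing with the weights $1/i!$ proves \eqref{eq:rad}.

\emph{Part (i).} The terms $\bar b(t_n)\psi(z_n)$ are centered and bounded by one, and their total variance is at most $V\le3\kappa$. Symmetrization, \eqref{eq:rad} and Talagrand's inequality give $\sup_{\mathcal B}|Z|\le C(\sqrt{\kappa\ell}+\ell)/\kappa\le C\tau$, except with probability $Ce^{-\ell}$.

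\emph{Part (ii).} Fix $b=e_\omega$ or $b=d_\omega$, so that $\ip bb=1$ or $1/3$. Fix also an angle $\varphi$ and $0<x\le\ell$. By rotation invariance, the terms $\Real[e^{j\varphi}\bar b(t_n)\psi(z_n)]$ have total variance $V\ip bb/2$. By Bernstein's inequality, \eqref{eq:info} and \eqref{eq:small}, except with probability $e^{-x}$,
\[
\Real[e^{j\varphi}Z(b)]\le\frac{\sqrt{V\ip bbx}+x/3}\kappa\le(1+C\theta)\sqrt{\ip bb\,v_ux}.
\]
Taking $\lceil1/\theta\rceil$ equally spaced angles gives the same bound for $|Z(b)|$, with a larger $C$. We use $x=\ell$ for the at most $3W/\theta$ grid points, and $x=\ell_0$ for the at most $2K$ functions $e_{\omega_k},d_{\omega_k}$. The total failure probability is at most $C\theta\alpha/R$.

\emph{Part (iii).} For $b,\zeta\in\mathcal C$, let
\[
F_n(b,\zeta):=\bar b(t_n)\big[\psi(z_n+r\zeta(t_n))-\psi(z_n)\big].
\]
Functions in $\mathcal C$ are bounded by one. By Lemma~\ref{lem:score}(ii), $F_n$ is bounded by $L_n:=Cr\sqrt{g(z_n)}\le Cr$, and it is $L_n$-Lipschitz in $(b(t_n),\zeta(t_n))\in\mathbb R^4$. Also, $\sum_nE\{L_n^2\}\le Cr^2\kappa$ by \eqref{eq:info}.

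Since $\mathcal C$ is invariant under multiplication by phases, it suffices to consider real parts. We symmetrize and then, conditionally on the data, apply the contraction inequality and \eqref{eq:rad} with $a_n=L_n$. This bounds the expectation of $\sup_{b,\zeta}|\sum_n(F_n-E\{F_n\})|$ by $Cr\sqrt{\kappa\ell}$. By Talagrand's inequality and \eqref{eq:small}, except with probability $e^{-\ell}$,
\begin{equation}\label{eq:fluct}
\sup_{b,\zeta\in\mathcal C}\Big|\sum_n(F_n-E\{F_n\})\Big|\le Cr\sqrt{\kappa\ell}\le C\theta^2\kappa\tau .
\end{equation}
For a fixed $h=r\zeta$, Lemma~\ref{lem:score}(iii) and the independence of times and noise give
\begin{equation}\label{eq:bias}
\sum_nE\{F_n\}=\kappa\ip bh+O(\kappa\ip hh),\qquad\ip hh\le r\sup_{b'\in\mathcal B}|\ip{b'}h| ,
\end{equation}
where the last inequality holds because $h\in r\mathcal C$.

Finally, $|\chi|\le g\le13$. Bernstein's inequality, \eqref{eq:info} and \eqref{eq:small} show that, except with probability $Ce^{-\ell}$,
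\[
\sum_n\chi(z_n)=(1+O(\theta^3))\kappa,\qquad\sum_ng(z_n)\le4\kappa,\qquad\sum_n(1+|z_n|^2)^{-2}=(1+O(\theta^3))M(1).
\]
Now $r_n=z_n+h(t_n)$ with $|h(t_n)|\le2\theta^2$, and $\ln(1+|z|^2)$ is $1$-Lipschitz. Together with Lemma~\ref{lem:score}(ii), this gives
\[
\hat M=(1+O(\theta^2))M(1),\qquad\sum_n\chi(r_n)=(1+O(\theta^2))\kappa,
\]
uniformly in $h\in r\mathcal C$. The numerator of $Y(b)$ equals $\kappa Z(b)+\sum_nF_n$, so (iii) follows from (i), \eqref{eq:fluct} and \eqref{eq:bias}. The failure probabilities add up to at most $C\theta\alpha/R\le\alpha/R$, which completes the proof.

\end{document}
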